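# Posterior Propriety for Arbitrary Conjugate Exponential Family Hierarchies with Flat Location Hyperpriors

Claude

*Autonomous unpublished manuscript*

Key Words: Conjugate Priors, Improper Hyperpriors, Full Conditional Specification, Hellinger Affinity, Log-Concavity.

## Abstract

Suppose that grouped data come from an exponential family, and that the group parameters come from its conjugate prior, with location $\alpha$ and precision $\beta$. When $(\alpha,\beta)$ has an improper prior, propriety of the posterior has so far been checked one family at a time. We give conditions that apply to arbitrary families, assuming that each group's likelihood is bounded.

For hyperpriors that are flat in $\alpha$ and arbitrary in $\beta$, we find three conditions that are necessary in every one-parameter family. They are also sufficient, except possibly at two values of the grand mean. The main condition is an integral test involving only the Hellinger affinity of the family and the number of groups whose means are interior to the convex support. The test extends to multiparameter families when all group means are interior, and its sufficiency then requires a moment condition.

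For hyperpriors that are flat in the natural parameter, we show that every proper prior on $\beta$ gives a proper posterior, in every family of every dimension, once two groups have interior means. One such group is enough in dimension one, but not in general.

## 1. Introduction

Conjugate hierarchies are convenient for Gibbs sampling, and their hyperparameters are often given improper priors. Hobert and Casella (1993) warned that the full conditional specification (FCS) can then consist of genuine densities although no posterior distribution exists. For hierarchical exponential families they expressed propriety as the finiteness of an integral of conjugate normalizing constants. They examined this integral in three models where the constants are explicit, and asked for more general conditions.

It is not obvious what form such conditions could take. For example, let $\alpha$ be the prior guess at the mean of an observation, let $\beta$ be the prior sample size, and take

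$$\pi(d\alpha,d\beta)=d\alpha\,\frac{d\beta}{(1+\beta)^{2}}. \tag{1.1}$$

With binomial data the posterior is always proper. With Poisson data it is proper exactly when some count is positive. With exponential lifetimes it is never proper, however many groups are observed.

We show that a single function of the family accounts for these differences. If $\psi$ is the cumulant function and $\theta_0$ is any fixed interior point of the parameter space, put

$$w(\beta)=\int\exp\Big\{-\frac{\beta}{2}\big[\psi(\theta_0+v)+\psi(\theta_0-v)-2\psi(\theta_0)\big]\Big\}\,dv. \tag{1.2}$$

The integrand is the $\beta$th power of the Hellinger affinity between the distributions with parameters $\theta_0\pm v$.

Consider a one-parameter family with bounded group likelihoods and a flat prior on $\alpha$, and suppose that $k$ groups have means interior to the convex support. Except possibly at two values of the grand mean, Theorem 1 shows that the marginal likelihood of $\beta$ is either identically infinite, or else has order $\beta^{-1}w(\beta)^{-(k+1)}$ near zero and order one near infinity. This settles propriety for every prior on $\beta$. Theorem 2 is a multiparameter version, for interior group means and under a moment condition.

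One may also ask for a hyperprior that is safe whatever the family. Without a hierarchy, the flat prior on the natural parameter gives a proper posterior whenever the sample mean is interior (Diaconis and Ylvisaker 1979). Theorem 3 is a hierarchical counterpart. With bounded likelihoods and any proper prior on $\beta$, two interior groups suffice in every family and dimension. The theorem allows covariates, and the number two cannot be lowered.

The closest earlier results concern particular families.

- Hadjicostas and Berry (1999) treat the Poisson-gamma model. Tak and Morris (2017) give necessary and sufficient conditions for the beta-binomial-logit model within a class of hyperpriors.
- Christiansen and Morris (1997) combine flat priors on regression coefficients with a uniform shrinkage prior in Poisson regression. Daniels (1999) develops uniform shrinkage priors more broadly.
- For normal second stages, see Berger and Robert (1990), Hobert and Casella (1996), Sun, Tsutakawa and He (2001), and Rao and Roy (2023).
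- George, Makov and Smith (1993) work with general families, but study the hyperparameters given the group parameters rather than given the data.

Our proofs replace explicit normalizing constants by estimates valid for all log-concave densities. The device of tilting such a density and changing variables to its mean comes from convex geometry, in particular Klartag (2006).

Section 2 defines the model and treats priors that are flat in $\alpha$. Section 3 treats priors that are flat in the natural parameter. Section 4 compares the two for exponential lifetimes, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2. Hyperpriors That Are Flat in the Mean

Let $\nu$ be a $\sigma$-finite measure on $\mathbb R^d$ that is not concentrated on a hyperplane, and let $\psi(\theta)=\ln\int e^{\theta'y}\nu(dy)$. Assume that $\Theta$, the interior of $\{\psi<\infty\}$, is nonempty. Let $\mathcal A$ be the interior of the convex hull of the support of $\nu$. With the usual conditional independence, the model is

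$$\begin{aligned}
Y_{ij}\mid\theta_i&\sim \exp\{\theta_i'y-\psi(\theta_i)\}\,\nu(dy), \qquad i=1,\dots,K,\quad j=1,\dots,n_i,\\
\theta_i\mid\alpha,\beta&\sim \exp\{\beta(\alpha'\theta-\psi(\theta))-\phi(\alpha,\beta)\}\,d\theta,\\
(\alpha,\beta)&\sim\pi .
\end{aligned}\tag{2.1}$$

For $\beta>0$ the second stage is proper exactly when $\alpha\in\mathcal A$, so $\pi$ is a measure on $\mathcal A\times(0,\infty)$. The mode $\eta(\alpha)$ of the second stage is the unique maximizer of $\alpha'\theta-\psi(\theta)$. It is continuous in $\alpha$, and $\nabla\psi(\eta(\alpha))=\alpha$ whenever $\eta(\alpha)\in\Theta$. See Barndorff-Nielsen (1978, Chapter 9) for these facts.

Let $y_i$ be the mean of group $i$, let $N=\sum n_i$, and let $\bar y$ be the grand mean. The group likelihoods and the pooled likelihood are

$$f_i(\theta)=\exp\{n_i(y_i'\theta-\psi(\theta))\},\qquad f=\prod_i f_i .$$

Call group $i$ *interior* if $y_i\in\mathcal A$, and let $k$ be the number of interior groups. For such a group, $f_i$ is bounded and decays exponentially in $|\theta|$.

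**We assume throughout that every $f_i$ is bounded.** Besides interior groups, this covers groups whose observations are atoms of $\nu$. It therefore holds with probability one for discrete families and for all families with $d=1$.

The likelihood of the hyperparameters is

$$L(\alpha,\beta)=\prod_i E_{\alpha,\beta}f_i(\theta),$$

where the expectation is over the second stage. The posterior is proper iff $\int L\,d\pi<\infty$. One obstruction is common to all families.

**Proposition 1.** For every compact $B\subset\mathcal A$, $L$ is bounded away from zero on $B\times[1,\infty)$. Hence the posterior is improper whenever $\pi(B\times[1,\infty))=\infty$ for some such $B$.

In particular, the flat prior on $(\beta\alpha,\beta)$ fails in every exponential family.

For the rest of this section let

$$\pi(d\alpha,d\beta)=d\alpha\;g(d\beta), \tag{2.2}$$

where $g$ is any nonzero measure on $(0,\infty)$. All three exponential family examples of Hobert and Casella (1993) have this form. Define

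$$M(\beta)=\int_{\mathcal A}L(\alpha,\beta)\,d\alpha,\qquad I=\int_{\mathcal A}f(\eta(\alpha))\,d\alpha .$$

Thus $I$ is the marginal likelihood of the pooled model, in which all groups share one parameter. We write $\asymp$ when a ratio lies between positive constants that do not depend on $\beta$.

**Theorem 1.** Consider model (2.1) with $d=1$, bounded $f_i$, and prior (2.2). The following conditions are necessary for a proper posterior:

$$\text{(i)}\ \ I<\infty,\qquad\text{(ii)}\ \ g([1,\infty))<\infty,\qquad\text{(iii)}\ \ \int_{(0,1)}\frac{g(d\beta)}{\beta\,w(\beta)^{k+1}}<\infty .$$

If $\Theta\ne\mathbb R$, they are also sufficient. If $\Theta=\mathbb R$, they are sufficient provided that

$$\int|\eta(\alpha)|^{k+1}f(\eta(\alpha))\,d\alpha\quad\text{converges at each infinite endpoint of }\mathcal A. \tag{2.3}$$

For a given family with $\Theta=\mathbb R$ and given $N$, (i) implies (2.3) for all but at most two values of $\bar y$. Under (i), together with (2.3) when $\Theta=\mathbb R$,

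$$M(\beta)\asymp\frac{1}{\beta\,w(\beta)^{k+1}}\quad(\beta\le1),\qquad M(\beta)\asymp1\quad(\beta\ge1). \tag{2.4}$$

Replacing $g(d\beta)$ by $\beta^jg(d\beta)$ shows which posterior moments of $\beta$ exist. In Examples 1–4 below, (i) and (2.3) hold for all data, so there are no exceptional values. Orders of magnitude refer to $\beta\to0$.

**Example 1** For the Poisson-gamma model, $\psi(\theta)=e^\theta$ and $w(\beta)\asymp\ln(1/\beta)$. Here $k$ counts the groups with a positive total. The prior (1.1) gives a proper posterior iff $k\ge1$. A power prior $g(d\beta)=\beta^qd\beta$ never does, because (ii) needs $q<-1$ and (iii) needs $q\ge0$.

**Example 2** If $\nu$ has bounded support, then $w(\beta)\asymp1/\beta$ and $M(\beta)\asymp\beta^k$. The prior $\beta^qd\beta$ gives a proper posterior iff $-k-1<q<-1$. This includes the beta-binomial model, where $k$ counts the groups having both a success and a failure.

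**Example 3** For the normal model, $\beta=1/\sigma^2$, $w(\beta)\asymp\beta^{-1/2}$ and $k=K$. The prior $(\sigma^2)^{-(a+1)}d\sigma^2$ is $\beta^{a-1}d\beta$. We recover the condition $1-K<2a<0$ of Berger and Robert (1990).

**Example 4** Let $\nu$ put mass $\exp(-y^\rho)$ at $y=0,1,\dots$, where $\rho>1$. In general neither $\psi$ nor $\phi$ has a closed form. However, $\psi(\theta)$ has order $\theta^{\rho/(\rho-1)}$ as $\theta\to\infty$, so $w(\beta)\asymp\beta^{-(1-1/\rho)}$. The prior $\beta^qd\beta$ gives a proper posterior iff

$$-(k+1)(1-1/\rho)<q<-1 .$$

**Example 5** If $\Theta\neq\mathbb R$, as for gamma and negative binomial data, then $w(\beta)\asymp1$. Condition (iii) becomes $\int_{(0,1)}\beta^{-1}g(d\beta)<\infty$. Additional groups do nothing to weaken it, and (1.1) always fails.

For the multiparameter version, let $\kappa(\theta)$ be the least $\kappa\ge1$ such that $\psi(\theta+v)\le\psi(\theta)+1$ whenever $|v|\le1/\kappa$.

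**Theorem 2.** Consider model (2.1) in any dimension $d$, with prior (2.2) and all $K$ groups interior. Condition (ii) and

$$\text{(iii}'\text{)}\quad\int_{(0,1)}\frac{g(d\beta)}{\beta^{d}\,w(\beta)^{K+1}}<\infty$$

are necessary for a proper posterior. They are sufficient if

$$\int_\Theta f_i(\theta)\,\{(1+|\theta|)\,\kappa(\theta)\}^{2d}\,d\theta<\infty,\qquad i=1,\dots,K. \tag{2.5}$$

Under (2.5), $M(\beta)\asymp\beta^{-d}w(\beta)^{-(K+1)}$ for $\beta\le1$ and $M(\beta)\asymp1$ for $\beta\ge1$.

An interior likelihood decays exponentially in $|\theta|+|\psi(\theta)|$. Hence (2.5) is automatic when $\kappa$ is bounded by a polynomial in that quantity. This covers every family with bounded support, including the multinomial and Ising families, for which $M(\beta)\asymp\beta^{dK}$ near zero. It also covers vectors of independent Poisson counts and normal vectors with known covariance.

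## 3. Hyperpriors That Are Flat in the Natural Parameter

Example 5 shows that (2.2) can fail even when $g$ is proper. We now put the flat prior on the mode $\eta$ instead, and allow covariates $x_i\in\mathbb R^p$. In model (2.1), give group $i$ its own location

$$\alpha_i=\nabla\psi(\Gamma x_i),\qquad \pi(d\Gamma,d\beta)=d\Gamma\;g(d\beta). \tag{3.1}$$

Here $\Gamma$ ranges over the $d\times p$ matrices with $\Gamma x_i\in\Theta$ for all $i$, a set we assume to be nonempty. Put

$$M_0(\beta)=\int\prod_iE_{\alpha_i,\beta}f_i\;d\Gamma .$$

A *basis* will mean a set of $p$ interior groups whose covariate vectors are linearly independent.

**Theorem 3.** Consider (3.1) for an arbitrary exponential family, with bounded $f_i$. Suppose that there are two disjoint bases or, if $d=1$, one basis. Then $M_0$ is bounded above on $(0,\infty)$ and bounded away from zero on $[1,\infty)$. Consequently, if $g((0,1))<\infty$, the posterior is proper if and only if $g$ is finite. If $\Theta$ is bounded, this equivalence holds for every $g$.

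Thus, under the basis condition, the measures $g$ that work in all families are exactly the finite ones.

Without covariates ($p=1$, $x_i=1$), and with groups 1 and 2 interior, the proof gives

$$M_0(\beta)\le C_d\,\|f_1\|_2\,\|f_2\|_2\prod_{i\ge3}\sup f_i . \tag{3.2}$$

The constant $C_d$ depends on the dimension alone. It is the same for every family and every $\beta$.

Conjugacy plays no part in this upper bound. The $f_i$ may be any positive, bounded, log-concave likelihoods on $\Theta$, two of which are integrable. The second stage may be any density proportional to $\exp\{\nabla h(\eta)'\theta-h(\theta)\}$ on $\Theta$, with $h$ differentiable and strictly convex. Since $C_d$ does not depend on $h$, the function $h$ may itself have any proper prior. This gives a propriety condition for a large class of conditionally independent hierarchical models.

When $d=1$ the argument can also be iterated. Consider a finite tree in which the parameter at each node is the mode of the conjugate priors of its children, with bounded likelihoods at the leaves. Put a flat prior on the root and an independent proper prior on the precisions. By Lemma 3(b) below, integrability passes from a child to its parent. One interior leaf therefore ensures a proper posterior, at any depth.

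The next example shows that the second basis cannot be dropped when $d\ge2$.

**Example 6** Let $\nu$ be the uniform distribution on the unit sphere in $\mathbb R^d$, $d\ge2$. This gives the von Mises–Fisher family. Take a single interior group, no covariates, and a fixed $\beta\le1$.

The standard Bessel asymptotics show that $e^{\psi(\theta)}$ has order $e^{|\theta|}(1+|\theta|)^{-(d-1)/2}$, and that $1-|\alpha|$ has order $1/|\eta|$ as $|\eta|\to\infty$. In polar coordinates, $e^{\phi(\alpha,\beta)}$ therefore has the order of

$$\int_1^\infty e^{-\beta(1-|\alpha|)r}\,r^{(1+\beta)(d-1)/2}\,dr,$$

which is $|\eta|^{1+(1+\beta)(d-1)/2}$. By (A.6) below, $E_{\alpha,\beta}f_1\ge c\,e^{-\phi(\alpha,\beta)}$. Since $1+(1+\beta)(d-1)/2\le d$, we get $M_0(\beta)=\infty$.

The posterior is thus improper whenever $g$ gives mass to $(0,1]$, although the same data give a proper posterior without the hierarchy.

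## 4. A Detailed Example: Exponential Lifetimes

Let $Y_{ij}$ be exponential with rate $\lambda_i=-\theta_i$. Then $\psi(\theta)=-\ln(-\theta)$, $\eta(\alpha)=-1/\alpha$, and every group is interior. The second stage is $\lambda_i\sim Gamma(\beta+1,\beta\alpha)$, where the second argument is a rate. Also,

$$I=\int_0^\infty\alpha^{-N}e^{-N\bar y/\alpha}\,d\alpha,$$

which is finite iff $N\ge2$. Theorems 1 and 3 give the following.

**Corollary 1.** For exponential lifetimes, the prior $d\alpha\,g(d\beta)$ gives a proper posterior if and only if $N\ge2$ and $\int\max(1,1/\beta)\,g(d\beta)<\infty$. The prior $\alpha^{-2}d\alpha\,g(d\beta)$ gives a proper posterior whenever $g$ is finite.

Here the order of $M$ near zero can be confirmed directly. With $\tau=\beta\alpha$,

$$\beta M(\beta)=\int_0^\infty\prod_i\frac{\Gamma(\beta+1+n_i)}{\Gamma(\beta+1)}\,\frac{\tau^{\beta+1}}{(\tau+n_iy_i)^{\beta+1+n_i}}\;d\tau .$$

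For $N\ge2$ this tends to a finite positive limit as $\beta\to0$.

Now compare the priors $\alpha^{-j}(1+\beta)^{-2}d\alpha\,d\beta$ for $j=0$ and $j=2$. The FCS is

$$\begin{aligned}
\lambda_i\mid\alpha,\beta,\mathbf y&\sim Gamma(\beta+1+n_i,\ \beta\alpha+n_iy_i),\\
\alpha\mid\beta,\boldsymbol\lambda&\sim Gamma\Big(K(\beta+1)+1-j,\ \beta\sum_i\lambda_i\Big),\\
\pi(\beta\mid\alpha,\boldsymbol\lambda)&\propto\frac{1}{(1+\beta)^2}\Big\{\frac{\beta^{\beta+1}e^{-\beta}}{\Gamma(\beta+1)}\Big\}^K\exp\Big\{-\beta\sum_i\big(\alpha\lambda_i-1-\ln(\alpha\lambda_i)\big)\Big\}.
\end{aligned}$$

By Stirling's formula, the last function is integrable outside the null set where all $\alpha\lambda_i=1$.

| | $j=0$ | $j=2$ |
|---|---|---|
| Prior is flat in | mean | rate |
| Prior on $\beta$ proper? | Yes | Yes |
| FCS proper almost everywhere? | Yes | Yes |
| Posterior proper? | Never | Always |

The two Gibbs samplers differ only in one gamma shape parameter. In the first, the posterior measure of $\{\beta>\epsilon\}$ grows only like $\ln(1/\epsilon)$ when $N\ge2$.

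## 5. Conclusions

Under a flat prior on the mean, a one-parameter conjugate hierarchy can fail in three ways. The pooled model may be improper, the prior may put infinite mass near complete pooling, or it may put too much mass near $\beta=0$. The function $w$ measures how much is too much. Apart from at most two values of the grand mean, nothing else can go wrong. For practical use, Theorem 3 supplies a hyperprior whose validity can be checked from the group means, the covariates and the boundedness of the likelihoods.

Several questions remain open. We have not determined the criterion at the exceptional values in Theorem 1. Condition (2.5) is not claimed to be necessary, and Theorem 2 does not cover boundary groups. Theorem 3 does not classify priors with infinite mass near $\beta=0$ when $\Theta$ is unbounded. Except for Proposition 1, our results concern the two flat location priors, and they say nothing about how fast the Gibbs sampler converges.

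## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In the three lemmas these constants, and those implicit in $\asymp$, depend only on $d$ and on the exponent $j$ in Lemma 2(c). Afterwards they may also depend on the family and the data, but never on $\alpha$ or $\beta$.

**Lemma 1** (Lovász and Vempala 2007, Theorem 5.14). Let $p$ be a log-concave density on $\mathbb R^d$ with mean $m$ and covariance $\Sigma$. Put $\sigma=(\det\Sigma)^{1/2}$ and $\|x\|=(x'\Sigma^{-1}x)^{1/2}$. Then

$$\frac c\sigma\,1\{\|\theta-m\|\le c\}\le p(\theta)\le\frac C\sigma\,e^{-c\|\theta-m\|}. \tag{A.1}$$

The cited theorem gives the lower bound and $p\le C/\sigma$. To obtain the decay, note that $\{p\ge c/(2\sigma)\}$ is convex, contains $\{\|\theta-m\|\le c\}$, and has volume at most $2\sigma/c$. It therefore lies within a bounded $\|\cdot\|$-distance of $m$. Concavity of $\ln p$ along rays from $m$ now gives (A.1).

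Let $h$ be a closed convex function whose effective domain has nonempty interior $\Theta$, on which $h$ is differentiable and strictly convex. Let $T$ be the set of $\tau$ for which

$$p_\tau(\theta)\propto\exp\{\tau'\theta-h(\theta)\}$$

can be normalized. It contains $\nabla h(\Theta)$, because a convex function with a unique minimizer grows at least linearly.

Write $E_\tau$, $m_\tau$, $\Sigma_\tau$, $\sigma_\tau$ and $\|\cdot\|_\tau$ for the quantities attached to $p_\tau$, and put $|\delta|_\tau=(\delta'\Sigma_\tau\delta)^{1/2}$. By (A.1), $T$ is open. Hence $\tau\mapsto m_\tau$ is a diffeomorphism of $T$ onto $\Theta$ (Barndorff-Nielsen 1978, Theorem 9.2), with Jacobian $\sigma_\tau^2$. Also,

$$p_{\tau+\delta}(\theta)=\frac{p_\tau(\theta)\,e^{\delta'(\theta-m_\tau)}}{G_\tau(\delta)},\qquad G_\tau(\delta)=E_\tau e^{\delta'(\theta-m_\tau)}. \tag{A.2}$$

Define

$$w_h(\theta)=\int\exp\{-\tfrac12[h(\theta+v)+h(\theta-v)-2h(\theta)]\}\,dv .$$

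Estimates of the following kind are familiar in convex geometry; compare Klartag (2006) and Bubeck and Eldan (2019).

**Lemma 2.** Let $\tau\in T$.

(a) For all $\delta$, $G_\tau(\delta)\ge c\exp(c|\delta|_\tau)$.

(b) There is $\epsilon=\epsilon(d)>0$ such that the following holds whenever $|\delta|_\tau\le\epsilon$. We have $\tau+\delta\in T$ and $1\le G_\tau(\delta)\le C$. The density $p_{\tau+\delta}$ satisfies (A.1) with the mean and covariance of $p_\tau$ and new constants. Finally, $c\Sigma_\tau\le\Sigma_{\tau+\delta}\le C\Sigma_\tau$ and $\|m_{\tau+\delta}-m_\tau\|_\tau\le C$.

(c) If $\theta=m_\tau$, then $w_h(\theta)\asymp\sigma_\tau$, and $\int_Tp_t(\theta)^j\,dt\asymp w_h(\theta)^{-(j+1)}$ for $j\ge1$.

*Proof.* For (a), integrate the lower bound in (A.1) over the part of its ellipsoid where $\delta'(\theta-m_\tau)\ge c|\delta|_\tau/2$.

For (b), take $\epsilon$ to be half the decay rate in (A.1). The bounds on $G_\tau$ follow from Jensen's inequality and (A.1). Then (A.2) gives the bounds on $p_{\tau+\delta}$, and these give the bounds on its mean and covariance.

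For (c), use the identity

$$\{p_\tau(\theta+v)p_\tau(\theta-v)\}^{1/2}=p_\tau(\theta)\exp\{-\tfrac12[h(\theta+v)+h(\theta-v)-2h(\theta)]\}, \tag{A.3}$$

which holds for every $\tau\in T$ and $\theta\in\Theta$. When $\theta=m_\tau$, (A.1) shows that the left side has integral $\asymp1$ and that $p_\tau(\theta)\asymp1/\sigma_\tau$. Hence $w_h(\theta)\asymp\sigma_\tau$. Moreover $p_{\tau+\delta}(\theta)=p_\tau(\theta)/G_\tau(\delta)$, and (a) and (b) give $\int G_\tau(\delta)^{-j}d\delta\asymp1/\sigma_\tau$. □

The next lemma is the main step toward Theorem 3. Observe that $p_{\nabla h(\eta)}$ has mode $\eta$.

**Lemma 3.** (a) For every positive, bounded, log-concave function $F$ on $\Theta$,

$$\int_\Theta\big(E_{\nabla h(\eta)}F\big)^2\,d\eta\le C\int_\Theta F^2\,d\theta .$$

(b) If $d=1$, then $\int_\Theta p_{h'(\eta)}(\theta)\,d\eta\le8$ for all $\theta\in\Theta$. Hence $\int_\Theta E_{h'(\eta)}F\,d\eta\le8\int_\Theta F\,d\theta$ for every measurable $F\ge0$.

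*Proof.* (a) We first pass from $d\eta$ to an integral over $T$. For $|\delta|_\tau\le\epsilon$, the Cauchy–Schwarz inequality, (A.2) and Lemma 2(b) give

$$(E_\tau F)^2\le C\,E_{\tau+\delta}F\;E_{\tau-\delta}F\le C\{(E_{\tau+\delta}F)^2+(E_{\tau-\delta}F)^2\}.$$

These $\delta$ form a symmetric ellipsoid of volume $c/\sigma_\tau$. Averaging over it yields

$$(E_\tau F)^2\le C\sigma_\tau\int_{|t-\tau|_\tau\le\epsilon}(E_tF)^2\,dt .$$

Put $\tau=\nabla h(\eta)$. Since $p_\tau(\eta)\ge p_\tau(m_\tau)$, (A.1) gives $\|\eta-m_\tau\|_\tau\le C$. If $|t-\tau|_\tau\le\epsilon$, Lemma 2(b) then gives $\sigma_\tau\le C\sigma_t$ and $\|\eta-m_t\|_t\le C$. So for fixed $t$, the values of $\eta$ that contribute lie in a set of volume at most $C\sigma_t$. By Tonelli's theorem,

$$\int_\Theta(E_{\nabla h(\eta)}F)^2\,d\eta\le C\int_T(E_tF)^2\,\sigma_t^2\,dt. \tag{A.4}$$

Next consider the log-concave densities $\tilde p_t=Fp_t/E_tF$, with means $\tilde m_t$ and covariance determinants $\tilde\sigma_t^2$. Lemma 1 gives $p_t\le C/\sigma_t$ and $\tilde p_t(\tilde m_t)\ge c/\tilde\sigma_t$. Therefore

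$$E_tF=\frac{F(\tilde m_t)\,p_t(\tilde m_t)}{\tilde p_t(\tilde m_t)}\le C\,F(\tilde m_t)\,\frac{\tilde\sigma_t}{\sigma_t}.$$

The right side of (A.4) is thus at most $C\int_TF(\tilde m_t)^2\tilde\sigma_t^2\,dt$. The $\tilde p_t$ form an exponential family in $t$, so $t\mapsto\tilde m_t$ is an injection into $\Theta$ with Jacobian $\tilde\sigma_t^2$. This change of variables proves (a).

(b) We may take $\theta=0$ and $h(0)=0$. Write $P_h(\eta)=p_{h'(\eta)}(0)$ and $H(\eta)=\eta h'(\eta)-h(\eta)$. For $\eta>0$, $H$ is nonnegative and nondecreasing.

Let $0<\eta<x$ with $x\in\Theta$, and put $\gamma=h'(x)-h'(\eta)$. On $[0,x]$ the logarithm of $p_{h'(\eta)}$ has slope at least $-\gamma$. Hence

$$1\ge P_h(\eta)\int_0^xe^{-\gamma s}\,ds\ge P_h(\eta)\,\frac{x}{1+\gamma x}.$$

Thus $P_h(\eta)\le1/x+h'(x)-h'(\eta)$, and so $\int_0^xP_h\,d\eta\le1+H(x)$. Applied to $h/2$, this shows that the measure $P_{h/2}(\eta)\,d\eta$ gives mass at most $1+s$ to $\{\eta>0:H(\eta)/2\le s\}$.

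Now let $D(\theta)=h(\theta)-h(\eta)-h'(\eta)(\theta-\eta)$, so that $P_h(\eta)=e^{-H(\eta)}/\int e^{-D}$. Convexity gives $D(\eta+v)/2\ge D(\eta+v/2)$, whence $\int e^{-D/2}\le2\int e^{-D}$. It follows that $P_h\le2e^{-H/2}P_{h/2}$, and

$$\int_{\eta>0}P_h\,d\eta\le2\int_0^\infty e^{-s}(1+s)\,ds=4 .$$

The same bound holds for $\eta<0$. □

From now on $h=\beta\psi$ and $\tau=\beta\alpha$. Thus $p_\tau$ is the second stage of (2.1), and $T=\beta\mathcal A$.

**Proof of Proposition 1.**

Put $D_\alpha(\theta)=\psi(\theta)-\alpha'\theta-\min_v\{\psi(v)-\alpha'v\}$. By convexity,

$$\beta^d\int e^{-\beta D_\alpha(\theta)}\,d\theta=\int\exp\{-\beta D_\alpha(\eta(\alpha)+v/\beta)\}\,dv$$

is nondecreasing in $\beta$. Differentiating its logarithm gives the well-known bound $E_{\alpha,\beta}D_\alpha\le d/\beta$.

Let $u=-\ln f$. Suppose that $\alpha=(1-s)\bar y+s\alpha^*$, with $\alpha^*\in\mathcal A$ and $0<s<1$. Then

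$$\psi(\theta)-\alpha'\theta=\frac{1-s}{N}\,u(\theta)+s\{\psi(\theta)-\alpha^{*\prime}\theta\}.$$

Subtract the value of this expression at $\eta(\alpha^*)$, which minimizes the last term. The result is

$$D_\alpha(\theta)\ge\frac{1-s}{N}\{u(\theta)-u(\eta(\alpha^*))\}.$$

Jensen's inequality, applied to each group, now gives

$$L(\alpha,\beta)\ge\exp(-E_{\alpha,\beta}u)\ge f(\eta(\alpha^*))\exp\Big\{-\frac{Nd}{(1-s)\beta}\Big\}. \tag{A.5}$$

Given a compact $B\subset\mathcal A$, choose $s$ so close to one that $\alpha^*$ stays in a compact subset of $\mathcal A$ as $\alpha$ ranges over $B$. The function $f(\eta(\cdot))$ is positive and continuous on $\mathcal A$, so the proposition follows. □

For Theorems 1 and 2, we translate $\theta$ and $y$ and rescale $\nu$ so that $\theta_0=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $\psi\ge0$ and $0\in\mathcal A$. These changes multiply the $f_i$ by constants and alter $\kappa$ by a bounded factor, so they do not affect any hypothesis.

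Each $f_i$ is bounded away from zero, and $\psi$ is bounded, on a small fixed ball about the origin. Integrating (A.3) over that ball and using the arithmetic-geometric mean inequality gives

$$E_\tau f_i\ge c\,p_\tau(0)\qquad(\beta\le1,\ \tau\in T). \tag{A.6}$$

**Proof of Theorem 1.**

Write $\mathcal A=(a_-,a_+)$ and $w=w(\beta)$. Let $\tau_1$ be the value of $\tau$ for which $m_\tau=0$, and put $\sigma=\sigma_{\tau_1}$. By Lemma 2(c), $\sigma\asymp w$.

*Necessity.* Take $s=1/2$ in (A.5) and integrate over $\alpha^*\in\mathcal A$. This gives

$$M(\beta)\ge\tfrac12e^{-2N/\beta}I .$$

Hence (i) and (ii) are necessary, and $M(\beta)\ge c$ for $\beta\ge1$.

Let $\beta\le1$ and $|\tau-\tau_1|\le\epsilon/\sigma$. By Lemma 2(b), $p_\tau\ge c/\sigma$ on $[-c\sigma,c\sigma]$. For an interior group, (A.6) gives $E_\tau f_i\ge c/w$. For any other group, $y_i$ is an endpoint of $\mathcal A$, so $f_i$ is monotone. It is at least $f_i(0)$ on one side of the origin, and therefore $E_\tau f_i\ge c$. Integrating over these $\tau$ yields

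$$\beta M(\beta)=\int_TL\,d\tau\ge c\,w^{-(k+1)} .$$

This proves the necessity of (iii), and completes the lower bounds in (2.4).

*A first upper bound.* Assume (i). Then $\psi'$ maps $\Theta$ onto $\mathcal A$. Indeed, if $\sup\psi'<a_+$, then $\eta(\alpha)$ is a finite right endpoint of $\Theta$ for all $\alpha\in(\sup\psi',a_+)$. Such an endpoint can exist only if $a_+=\infty$, and then $I=\infty$. The left end is similar.

Suppose that $a_+=\infty$. Put

$$\lambda=\frac{1}{4\max n_i},\qquad t=\frac{\tau}{1+\beta},\qquad\theta_t=\eta(\lambda t).$$

Choose $t_0>0$ so that, for $t\ge t_0$,

$$\lambda t\ge\max y_i,\qquad t\ge4\max n_i|y_i|,\qquad t\theta_t\ge1 .$$

Let $t\ge t_0$. For $\theta\le\theta_t$, the derivative of $\ln(f_ip_\tau)$ is

$$\tau+n_iy_i-(\beta+n_i)\psi'(\theta)\ge\tau-\tau/4-n_i(1+\beta)\lambda t\ge\tau/2 .$$

Hence the integral of $f_ip_\tau$ over $\theta\le\theta_t$ is at most $(2/\tau)f_i(\theta_t)p_\tau(\theta_t)$.

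On $[0,\theta_t]$ the derivative of $\ln p_\tau$ is at most $\tau$. Therefore $1\ge p_\tau(\theta_t)(1-e^{-\tau\theta_t})/\tau$, so that $p_\tau(\theta_t)\le2\tau$. Finally, $f_i$ decreases to the right of $\theta_t$. Together these facts give $E_\tau f_i\le5f_i(\theta_t)$, and hence

$$L\le5^Kf(\eta(\lambda t))\qquad(t\ge t_0). \tag{A.7}$$

Since $L$ is bounded, its integral with respect to $t$ over $t>0$ is at most $Ct_0+5^KI/\lambda$. If instead $a_+<\infty$, that integral is at most $Ca_+$. Negative $t$ is treated symmetrically. Because $d\alpha=(1+1/\beta)\,dt$, we obtain

$$M(\beta)\le C(1+1/\beta)\qquad(\beta>0).$$

This proves the upper bound in (2.4) for $\beta\ge1$. It also proves it for those $\beta\le1$ with $w\le w_0$, where $w_0$ is any fixed constant. If $\Theta\ne\mathbb R$, the integrand in (1.2) vanishes outside a fixed bounded interval. Then $w$ is bounded, and (2.4) is proved.

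*The upper bound for large $w$.* Now let $\Theta=\mathbb R$, assume (2.3), and let $\beta\le1$ and $w\ge w_0$. By symmetry, it suffices to show that

$$\int_{\tau\ge\tau_1}L\,d\tau\le Cw^{-(k+1)} .$$

Since $\psi\ge0$, we have $p_{\tau_1}(v)\le p_{\tau_1}(0)e^{\tau_1v}$. Taking $v=\pm c\sigma$ and using (A.1) shows that $|\tau_1|\le C/w$.

By Lemma 2(a), there is a constant multiple $x$ of $\sigma$ such that $G_{\tau_1}(\delta)\ge ce^{2x\delta}$ for $\delta\ge0$. Put $\delta=\tau-\tau_1\ge0$. Then (A.2) gives $p_\tau(\theta)\le Cp_{\tau_1}(\theta)e^{-x\delta}$ for $\theta\le x$. Since $p_{\tau_1}\le C/w$ and interior likelihoods are integrable,

$$E_\tau f_i\le C\epsilon_ie^{-x\delta}+\sup_{\theta\ge x}f_i(\theta), \tag{A.8}$$

where $\epsilon_i=1/w$ for an interior group and $\epsilon_i=1$ otherwise.

*Case 1: $a_+<\infty$.* Interior likelihoods decay exponentially and $x\asymp w$, so (A.8) gives $L\le Cw^{-k}$. Convexity in (1.2) gives $w\le w(1)/\beta$. The range $\tau_1\le\tau<\beta a_+$ therefore has length at most $C/w$, which proves the bound.

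*Case 2: $a_+=\infty$.* Put $A=\psi'(x/2)$. If $w_0$ is large enough, then $x\ge4$ and $A\ge\max(1,\lambda t_0,4\max|y_i|)$. For $\theta\ge x$ we have $\psi(\theta)\ge A\theta/2$, and so $f_i(\theta)\le e^{-Ax/4}$. Multiplying the bounds (A.8) gives

$$L\le Cw^{-k}e^{-x\delta}+Ce^{-Ax/4}.$$

Since $Ae^{-Ax/4}\le e^{-x/4}$, the integral over $\tau_1\le\tau\le2A/\lambda$ is at most $Cw^{-(k+1)}$.

For $\tau>2A/\lambda$ we have $t>A/\lambda\ge t_0$, so (A.7) applies. Also $\eta(\alpha)\ge x/2$ for $\alpha\ge A$. The remaining integral is therefore at most

$$C\int_A^\infty f(\eta(\alpha))\,d\alpha\le Cx^{-(k+1)}\int_0^\infty\eta(\alpha)^{k+1}f(\eta(\alpha))\,d\alpha\le Cw^{-(k+1)},$$

by (2.3). This proves (2.4), and with it the sufficiency of (i)–(iii).

*The exceptional values.* Suppose that $\Theta=\mathbb R$ and $a_+=\infty$. Let $S$ be the set of real $y$ for which

$$\int_0^\infty\exp\{N[y\,\eta(\alpha)-\psi(\eta(\alpha))]\}\,d\alpha<\infty .$$

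Condition (i) implies that $\bar y\in S$. Unless $\bar y$ is the largest point of $S$, we have $\bar y+b\in S$ for some $b>0$. Since $\eta^{k+1}\le Ce^{Nb\eta}$ for $\eta\ge0$, (2.3) then holds at $+\infty$. The endpoint $-\infty$ contributes at most one further exceptional value. □

**Proof of Theorem 2.**

Proposition 1 gives $M(\beta)\ge c$ for $\beta\ge1$. For $\beta\le1$, (A.6) and Lemma 2(c) give

$$\beta^dM(\beta)\ge c\int_Tp_\tau(0)^K\,d\tau\ge c\,w(\beta)^{-(K+1)}.$$

This proves necessity.

Now assume (2.5). Write $\Delta_\theta(v)=\psi(\theta+v)+\psi(\theta-v)-2\psi(\theta)$ and $w(\theta,\beta)=w_{\beta\psi}(\theta)$.

*Case 1: $\beta\le1$.* For $\theta\in\Theta$ with $\theta\ne0$, put $s=1/(1+\kappa(\theta)|\theta|)$ and $\theta^*=\theta/(1-s)$. Then $|\theta^*-\theta|=1/\kappa(\theta)$, so $\psi(\theta^*)\le\psi(\theta)+1$.

Since $\theta\pm sv=(1-s)\theta^*\pm sv$ and $\psi\ge0$, convexity gives $\Delta_\theta(sv)\le2+\Delta_0(v)$. Consequently

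$$w(\theta,\beta)\ge e^{-1}(1+\kappa(\theta)|\theta|)^{-d}\,w(\beta).$$

The inequalities of Hölder and Minkowski in $L^K(d\tau)$, followed by Lemma 2(c) and (2.5), now yield

$$\begin{aligned}
\beta^dM(\beta)&\le\prod_i\int f_i(\theta)\Big\{\int_Tp_\tau(\theta)^K\,d\tau\Big\}^{1/K}d\theta\\
&\le C\prod_i\int f_i(\theta)\,w(\theta,\beta)^{-1-1/K}\,d\theta\le C\,w(\beta)^{-(K+1)} .
\end{aligned}$$

*Case 2: $\beta\ge1$.* If $Y_1$ and $Y_2$ are independent observations with parameter $\theta$, then

$$e^{\Delta_\theta(v)}=E\cosh\{v'(Y_1-Y_2)\}.$$

For $|v|\le1/\kappa(\theta)$ this is at most $e^2$. Since $\cosh(sz)-1\le s^2(\cosh z-1)$ for $0\le s\le1$, it follows that $\Delta_\theta(sv)\le s^2(e^2-1)$. Taking $s=\beta^{-1/2}$ gives

$$w(\theta,\beta)\ge c\,\beta^{-d/2}\kappa(\theta)^{-d}.$$

Bound $f_2,\dots,f_K$ by constants and apply Lemma 2(c) with $j=1$. We obtain

$$M(\beta)\le C\beta^{-d}\int f_1(\theta)\,w(\theta,\beta)^{-2}\,d\theta\le C\int f_1(\theta)\,\kappa(\theta)^{2d}\,d\theta<\infty .$$

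The two cases give the stated order of $M$, and hence sufficiency. □

**Proof of Theorem 3.**

Put $Q_i(\eta)=E_{\nabla\psi(\eta),\beta}f_i$ for $\eta\in\Theta$, and $Q_i=0$ elsewhere. Then $Q_i\le\sup f_i$. For an interior group, Lemma 3 with $h=\beta\psi$ gives $\int Q_i^2\le C\int f_i^2<\infty$. When $d=1$ it also gives $\int Q_i\le8\int f_i<\infty$. None of these bounds involves $\beta$.

For a basis $S$, let $X_S$ be the $p\times p$ matrix of its covariates. The linear map $\Gamma\mapsto(\Gamma x_i)_{i\in S}$ has Jacobian $|\det X_S|^d$. Hence, for $j=1,2$,

$$\int\prod_{i\in S}Q_i(\Gamma x_i)^j\,d\Gamma\le|\det X_S|^{-d}\prod_{i\in S}\int Q_i^j\,d\eta. \tag{A.9}$$

If $d=1$, use (A.9) with $j=1$ and bound the remaining factors by their suprema. In general, apply the Cauchy–Schwarz inequality to the products over two disjoint bases, use (A.9) with $j=2$, and again bound the remaining factors. In either case $\sup_\beta M_0(\beta)<\infty$. Without covariates, the second argument gives (3.2).

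For the lower bound, restrict $\Gamma$ to a closed ball inside its open domain. Each $\alpha_i$ then stays in a compact subset of $\mathcal A$. Proposition 1, applied to one group at a time, gives $M_0(\beta)\ge c$ for $\beta\ge1$.

Finally, suppose that $\Theta$ is bounded and $\beta\le1$. With $D_\alpha\ge0$ as in the proof of Proposition 1, the second-stage density satisfies

$$\frac{e^{-\beta D_\alpha(\theta)}}{\int_\Theta e^{-\beta D_\alpha}}\ge\frac{e^{-D_\alpha(\theta)}}{\operatorname{vol}(\Theta)} .$$

The right side is positive on $\Theta$ and does not involve $\beta$. Hence $M_0$ is bounded away from zero on $(0,1]$ as well. The statements about propriety follow on integrating $M_0$ with respect to $g$. □
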